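\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Convergence Rates of an LQG Mean Field Game\\ with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the one-dimensional $N$-player Linear-Quadratic-Gaussian game with Brownian common noise of Jian, Song and Ye, in the $p$-Wasserstein metric with $1\le p\le2$. For every square-integrable initial law, we determine the time-uniform error of the empirical measure up to factors depending only on $p$. It is the sampling error of the initial law plus explicit Gaussian terms. For $p=2$ and a Dirac or uniform initial law, the mean squared error is asymptotic to an explicit constant times $\ln\ln N/N$, where the earlier bound was $N^{-1/2}$. The proof rests on a dimension-free maximal inequality and on an entropy estimate for order statistics along the heat flow. We also show that the law of one player converges at the exact rate $1/N$ at positive times when the initial law has a moment of order $p+1$.
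\end{abstract}

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}, describe symmetric differential games in the limit of many players. The book \cite{CD18} is a general reference. The accuracy of this description for a given number $N$ of players can be measured on one player or on the whole population.

Let $\hat X^{(N)}_t=(\hat X^{(N)}_{it})_{i\le N}$ be the equilibrium state of the $N$-player game and $\rho(\hat X^{(N)}_t)$ its empirical measure. Let $\hat X_t$ be the MFG equilibrium state and $\hat m_t$ its law given the common noise. With $\W_p$ the $p$-Wasserstein metric, put
$$\cW_t=\W_p\big(\rho(\hat X^{(N)}_t),\hat m_t\big).$$
Jian, Song and Ye \cite{JSY} considered three questions for a one-dimensional Linear-Quadratic-Gaussian (LQG) game, with $p\in[1,2]$ and an initial moment of order $q>4$. The first concerns one player.
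\begin{itemize}
\item[(Q1)] What is the order of $\W_p(\cL(\hat X^{(N)}_{1t}),\cL(\hat X_t))$?
\end{itemize}
Theorem 1 of \cite{JSY} gives $O(N^{-1/2})$; see \cite{CDLL19,JT24} for other classes of games. Lacker \cite{Lac23} showed that $1/N$ is the right order for many interacting diffusions. Arnese and Lacker \cite[Theorem 2.13]{AL26} recently obtained $O(1/N)$ in $\W_1$ for games without common noise, assuming a sub-Gaussian initial law and a smooth solution of the master equation with bounded derivatives.

The other two questions concern the population.
\begin{itemize}
\item[(Q2)] What is the order of $\E[\cW_t^p]$?
\item[(Q3)] What is the order of $\E[\sup_{t\le T}\cW_t^p]$?
\end{itemize}
For independent samples, the analogue of (Q2) is well understood \cite{FG15,BL19,BF20}. The estimates we know for (Q3) pay for the supremum. The bound of Horowitz and Karandikar \cite{HK94}, carried over to games in \cite{DLR20}, is $O(N^{-2/(d+8)})$ for $p=2$ in dimension $d$; see \cite{BGL} for a refinement on the line. Passing to empirical measures of whole paths gives only logarithmic rates \cite{HY26}. For the LQG game, \cite{JSY} proves $O(N^{-1/2})$ in both (Q2) and (Q3), with an extra factor $\ln N$ in (Q3) when $p=1$.

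Our main contribution is a two-sided answer to (Q3) for the game of \cite{JSY}, with $p\in[1,2]$ and any square-integrable initial law.

First, in every dimension, moving the supremum over time inside the $L^p$ norm of $\cW_t$ costs at most the factor $33$. For $p>2$ no constant suffices.

Second, in dimension one, the $L^p$ norm of $\sup_t\cW_t$ is comparable to the sampling error of the initial law plus explicit terms. The comparison constants do not depend on $N$, the initial law, the horizon or the cost parameter. This removes the logarithm of \cite{JSY} and gives a necessary and sufficient condition for the rate $N^{-1/2}$ when $p=1$. It also gives the following orders in (Q3).
\begin{center}
\begin{tabular}{lccc}
 & $p=1$ & $1<p<2$ & $p=2$\\ \hline
upper bound of \cite{JSY} & $N^{-1/2}\ln N$ & $N^{-1/2}$ & $N^{-1/2}$\\
exact order, Dirac, uniform or Gaussian start & $N^{-1/2}$ & $N^{-p/2}$ & $N^{-1}\ln\ln N$\\
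exact order, two-point start & $N^{-1/2}$ & $N^{-1/2}$ & $N^{-1/2}$
\end{tabular}
\end{center}
No initial law does better than the middle row. In (Q2), the middle row is the exact order at each $t>0$ for every compactly supported initial law.

Third, as a complement, the order in (Q1) is exactly $1/N$ for $t>0$ under a moment of order $p+1$. This rate is to be expected from \cite{Lac23,AL26}, although their hypotheses do not cover the present game.

As in \cite{JSY}, we begin by splitting the equilibrium into the common noise, independent Ornstein--Uhlenbeck processes and a remainder. To handle the supremum, we use the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ88}, which was applied to Lipschitz functions of stationary reversible chains in \cite{NPSS06}. Our process is not stationary, so a drift term survives. This term is a derivative along the heat-flow transport of Kim and Milman \cite{KM12}, and it has a one-sided bound that is independent of the initial law. It then remains to control the sampling error along the heat flow. For $p=2$ we do this through an entropy bound on the total variance of the order statistics.

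Section \ref{s:setup} states the model and the results. Section \ref{s:proof} derives the results from two propositions, which are proved in Sections \ref{s:max} and \ref{s:heat}. Section \ref{s:further} gives two examples on the sharpness of the hypotheses, and the Appendix contains a lemma on Gaussian shifts.

\section{Problem setup and main results}\label{s:setup}

Fix $k,T>0$ and $N\ge2$. States lie in $\R^d$; the game of \cite{JSY} is the case $d=1$. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and $\rho(x)=\frac1N\sum_i\delta_{x_i}$ for $x\in(\R^d)^N$.

\subsection{The equilibrium of the Mean Field Game}

Let $W$ and $\tilde W$ be standard Brownian motions and let $X_0$ have law $m_0$ and mean $\bar x_0$, all three being independent. Given a random measure flow $m$, the generic player controls $dX_t=\alpha_tdt+dW_t+d\tilde W_t$ and minimizes
$$\E\int_0^T\Big(\frac12|\alpha_t|^2+k\int|X_t-z|^2m_t(dz)\Big)dt.$$
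At equilibrium, $\hat m_t$ is the law of the optimal state $\hat X_t$ given $(\tilde W_s)_{s\le t}$. Put $\kappa=\sqrt{2k}$. By \cite[Proposition 1]{JSY},
\begin{equation}\label{eq:mfg}
d\hat X_t=-c(t)(\hat X_t-\bar x_0-\tilde W_t)dt+dW_t+d\tilde W_t,\qquad c(t)=\kappa\tanh(\kappa(T-t)).
\end{equation}
Define
$$r(t)=e^{-\int_0^tc},\qquad v(t)=\int_0^te^{-2\int_s^tc}ds=\frac{\sinh(\kappa t)\cosh(\kappa(T-t))}{\kappa\cosh(\kappa T)}.$$
Then $v'=1-2cv=\cosh(\kappa(T-2t))/\cosh(\kappa T)$. So $v$ is strictly increasing, and $v(t)<t$ for $t>0$. Let $\gamma_s=\mathcal N(0,sI)$. By \eqref{eq:mfg}, $\hat m_t$ is the translate by $\bar x_0+\tilde W_t$ of the deterministic measure
$$\lambda_t=\cL\big(r(t)(X_0-\bar x_0)\big)*\gamma_{v(t)}.$$

\subsection{The Nash equilibrium of the $N$-player game}

Player $i$ has the same dynamics and cost, with her own Brownian motion $W_i$ in place of $W$ and the empirical measure of the states in place of $m_t$. We study the feedback Nash equilibrium of \cite[Proposition 2]{JSY}. With $\omega=\sqrt{1+1/N}$, it reads
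\begin{equation}\label{eq:N}
d\hat X^{(N)}_{it}=-c_N(t)\Big(\hat X^{(N)}_{it}-\frac1N\sum_{j=1}^N\hat X^{(N)}_{jt}\Big)dt+dW_{it}+d\tilde W_t,\qquad c_N(t)=\frac\kappa\omega\tanh(\omega\kappa(T-t)).
\end{equation}
The dynamics and costs split over coordinates, so \eqref{eq:mfg} and \eqref{eq:N} describe equilibria for every $d$. These two equations are all that we use about the games. Since $\tanh x\le\tanh(\omega x)\le\omega\tanh x$ for $x\ge0$,
\begin{equation}\label{eq:c}
0\le c-c_N\le\frac{c_N}{2N}.
\end{equation}

\subsection{Main result}

\begin{assumption}\label{a}
The law $m_0$ has a finite second moment. The initial states $\hat X^{(N)}_{i0}$ are i.i.d.\ with law $m_0$ and are independent of the independent Brownian motions $W_1,\dots,W_N,\tilde W$.
\end{assumption}

Let $\mu^N$ be the empirical measure of $N$ independent samples from a law $\mu$. The \emph{sampling error} of $\mu$ is
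$$D_N(\mu)=\|\W_p(\mu^N,\mu)\|_p.$$
Let $g_N$ be the sampling error of the standard Gaussian law on $\R$. By \cite[Corollary 6.14]{BL19} and \cite[Theorem 1]{BF20},
\begin{equation}\label{eq:g}
g_N\asymp_pN^{-1/2}\quad(1\le p<2),\qquad g_N^2\sim\frac{\ln\ln N}{N}\quad(p=2).
\end{equation}
Here and below, $C$ is an absolute constant, while $C_p$ and the constants in $\asymp_p$ depend only on $p$. Constants denoted by $K$ or $\delta$, and those in $O(\cdot)$, may depend on everything except $N$.

\begin{theorem}\label{t:main}
Let $d=1$ and $p\in[1,2]$, and let Assumption \ref{a} hold.
\begin{enumerate}
\item If $\E|X_0|^{p+1}<\infty$, then for each $t\in(0,T]$ there are $\delta,K>0$ such that
$$\frac\delta N\le\W_p\big(\cL(\hat X^{(N)}_{1t}),\cL(\hat X_t)\big)\le\W_p\big(\cL(\hat X^{(N)}_{1}),\cL(\hat X)\big)\le\frac KN.$$
The second distance is taken on $C[0,T]$ with the supremum norm.
\item For every $t\in[0,T]$, we have $\|\cW_t\|_p\ge\frac17\sqrt{v(t)}\,g_N$ and
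$$\Big|\,\|\cW_t\|_p-\sqrt{v(t)}\,g_N\Big|\le C_p\Big(D_N(m_0)+\sqrt{t/N}\Big).$$
If $m_0$ has compact support and $t>0$, the left-hand side is $O(N^{-1/2})$.
\item The time-uniform error satisfies
$$\Big\|\sup_{t\le T}\cW_t\Big\|_p\asymp_pD_N(m_0)+\sqrt{\frac TN}+\sqrt{\frac{\tanh(\kappa T)}{\kappa}}\;g_N.$$
If $p=2$ and $D_N(m_0)=o(g_N)$, then
$$\lim_{N\to\infty}\frac{N}{\ln\ln N}\,\E\Big[\sup_{t\le T}\cW_t^2\Big]=\frac{\tanh(\sqrt{2k}\,T)}{\sqrt{2k}}.$$
\end{enumerate}
\end{theorem}

For the second theorem, set
$$\xi_i=\hat X^{(N)}_{i0}-\bar x_0,\qquad Z_{it}=\xi_i+W_{it},\qquad\bar Z_t=\frac1N\sum_iZ_{it},\qquad\eta_t=\|\bar Z_t\|_p=O(N^{-1/2}).$$

\begin{theorem}\label{t:d}
Let $d\ge1$ and $p\in[1,2]$, and let Assumption \ref{a} hold. Then for every $t\in[0,T]$,
$$\max\Big\{\frac17D_N(\lambda_t),\ \eta_t\Big\}\le\|\cW_t\|_p\le D_N(\lambda_t)+6\eta_t.$$
Moreover,
$$\Big\|\sup_{t\le T}\cW_t\Big\|_p\le33\,\sup_{t\le T}\|\cW_t\|_p.$$
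\end{theorem}

These theorems turn any estimate for independent samples into a time-uniform estimate for the game. We recall two such estimates from \cite[Sections 3 and 5]{BL19}, for a law $\mu$ on $\R$ with distribution function $F$ and quantile function $Q$. For $p=1$, $D_N(\mu)=O(N^{-1/2})$ if and only if $\int\sqrt{F(1-F)}\,dx<\infty$. If $Q$ is locally absolutely continuous, then
\begin{equation}\label{eq:BL}
D_N(\mu)^p\le C_pN^{-p/2}\int_0^1\big(u(1-u)\big)^{p/2}Q'(u)^p\,du.
\end{equation}

Thus for $d=p=1$, the bound $\E\sup_t\cW_t=O(N^{-1/2})$ holds exactly when $m_0$ satisfies $\int\sqrt{F(1-F)}\,dx<\infty$. Any moment of order $q>2$ is enough. By \eqref{eq:BL}, the limit in part 3 applies to Dirac and uniform initial laws. A Gaussian law has $D_N$ proportional to $g_N$, and a two-point law has $D_N^p$ of order $N^{-1/2}$ by the binomial central limit theorem. This gives the table in the Introduction.

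In dimension $d$, take $p=2$ and assume a moment of order $q>4$. Theorem \ref{t:d} and \cite[Theorem 1]{FG15} show that $\E\sup_t\cW_t^2$ is $O(N^{-1/2})$ for $d\le3$, $O(N^{-1/2}\ln N)$ for $d=4$, and $O(N^{-2/d})$ for $d\ge5$.

\section{Proof of the main results from two propositions}\label{s:proof}

Define independent processes $Y=(Y_1,\dots,Y_N)$ and their empirical error by
$$dY_{it}=-c(t)Y_{it}dt+dW_{it},\quad Y_{i0}=\xi_i,\qquad H_t=\W_p(\rho(Y_t),\lambda_t).$$
Each $Y_{it}$ has law $\lambda_t$, so $\|H_t\|_p=D_N(\lambda_t)$.

\begin{prop}\label{p:max}
Let $d\ge1$ and $p\in[1,2]$, and let Assumption \ref{a} hold. For every $\Lambda>1$,
$$\Big\|\sup_{t\le T}H_t\Big\|_p\le\Lambda\Big(\sup_{t\le T}D_N(\lambda_t)+2D_N(m_0)+\big(4+(\Lambda^2-1)^{-1/2}\big)\sqrt{T/N}\Big).$$
\end{prop}

\begin{prop}\label{p:heat}
Let $p\in[1,2]$ and $s>0$, and let $\mu$ be a law on $\R$ with a finite second moment. Then
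$$0\le D_N(\mu*\gamma_s)-\sqrt s\,g_N\le2D_N(\mu)+C_p\sqrt{s/N}.$$
If $\mu$ has compact support, the middle term is $O(N^{-1/2})$.
\end{prop}

\subsection{Preliminaries}

For a path $z$, write
$$z_t^*=\sup_{s\le t}|z_s|,\qquad(\cK z)_t=\int_0^tc_N(s)e^{-\int_s^tc_N}z_s\,ds.$$
The kernel of $\cK$ has mass at most one, so $(\cK z)^*_t\le z^*_t$. The next lemma is a form of the decomposition in \cite{JSY} whose constants do not involve $k$ or $T$.

\begin{lemma}\label{l:dec}
We have
\begin{equation}\label{eq:dec}
\hat X^{(N)}_i=\bar x_0+\tilde W+Y_i+\cK\bar Z+\Delta_i,\qquad\Delta^*_{it}\le Z^*_{it}/N.
\end{equation}
For any $p\ge1$ such that $\E|X_0|^p<\infty$,
\begin{equation}\label{eq:comp}
\Big\|\sup_{s\le t}|\cW_s-H_s|\Big\|_p\le6\eta_t,\qquad\frac12\sqrt{t/N}\le\eta_t\le\|\cW_t\|_p.
\end{equation}
If $d=1$ and $p\le2$, then also $\eta_t\le D_N(m_0)+\sqrt{t/N}$.
\end{lemma}

\begin{proof}
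Averaging \eqref{eq:N} shows that the mean state is $\bar x_0+\tilde W+\bar Z$. Hence $R_i=\hat X^{(N)}_i-\bar x_0-\tilde W-Y_i$ starts at $0$ and solves
$$R_i'=-c_NR_i+c_N\bar Z+(c-c_N)Y_i.$$
So $R_i=\cK\bar Z+\Delta_i$, where $\Delta^*_{it}\le Y^*_{it}/(2N)$ by \eqref{eq:c}. Also $Y_{it}=Z_{it}-\int_0^tc(s)e^{-\int_s^tc}Z_{is}ds$, so $Y^*_{it}\le2Z^*_{it}$. This proves \eqref{eq:dec}.

By translation invariance and the triangle inequality,
$$\sup_{s\le t}|\cW_s-H_s|\le\bar Z^*_t+\Big(\frac1N\sum_i(\Delta^*_{it})^p\Big)^{1/p}.$$
Since $Z_1/N=\E[\bar Z\mid Z_1]$, Jensen's inequality bounds the $L^p$ norm of the right-hand side by $2\|\bar Z^*_t\|_p$. Write $\bar Z_t=\bar\xi+\bar W_t$. The two terms are independent and centered, so each has $L^p$ norm at most $\eta_t$. L\'evy's maximal inequality gives $\|\bar Z^*_t\|_p\le\|\bar\xi\|_p+2\|\bar W_t\|_p\le3\eta_t$. We also get $\eta_t\ge\E|\bar W_t|\ge\frac12\sqrt{t/N}$.

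Finally, $\W_p$ dominates the distance between means. Thus $|\bar Z_t|\le\cW_t$ and $\|\bar\xi\|_p\le D_N(m_0)$, which give the remaining claims.
\end{proof}

\subsection{Proof of Theorem \ref{t:d}}

The fixed-time bounds follow directly from \eqref{eq:comp}. Let $S=\sup_t\|\cW_t\|_p$. Then
$$D_N(\lambda_t)\le7S,\qquad D_N(m_0)=\|\cW_0\|_p\le S,\qquad\sqrt{T/N}\le2\eta_T\le2S.$$
Lemma \ref{l:dec} and Proposition \ref{p:max} with $\Lambda=\sqrt2$ give
$$\Big\|\sup_t\cW_t\Big\|_p\le6S+\sqrt2\,(7+2+10)S\le33S.\eqno\square$$

\subsection{Proof of Theorem \ref{t:main}}

\emph{Part 2.} Apply Proposition \ref{p:heat} to $\mu=\cL(r(t)\xi_1)$ and $s=v(t)$. Since $r(t)\le1$ and $v(t)\le t$,
\begin{equation}\label{eq:lam}
0\le D_N(\lambda_t)-\sqrt{v(t)}\,g_N\le2D_N(m_0)+C_p\sqrt{t/N}.
\end{equation}
This also holds trivially at $t=0$. The middle term is $O(N^{-1/2})$ if $m_0$ has compact support and $t>0$. Now use the fixed-time bounds of Theorem \ref{t:d} and the estimates on $\eta_t$.

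\medskip\noindent\emph{Part 3.} Note that $v(T)=\tanh(\kappa T)/\kappa$. The lower bound follows from $\|\cW_0\|_p=D_N(m_0)$, from $\|\cW_T\|_p\ge\frac12\sqrt{T/N}$, and from part 2 at $t=T$. For the upper bound, Lemma \ref{l:dec}, Proposition \ref{p:max} and \eqref{eq:lam} give
$$\Big\|\sup_t\cW_t\Big\|_p\le\Lambda\sqrt{v(T)}\,g_N+C_{p,\Lambda}\Big(D_N(m_0)+\sqrt{T/N}\Big),$$
and we take $\Lambda=2$. If $p=2$ and $D_N(m_0)=o(g_N)$, the last bracket is $o(g_N)$ by \eqref{eq:g}. Letting $N\to\infty$ and then $\Lambda\downarrow1$ gives $\limsup_N\|\sup_t\cW_t\|_2/g_N\le\sqrt{v(T)}$. Part 2 at $t=T$ gives the matching lower limit.

\medskip\noindent\emph{Part 1, upper bound.} Set
$$\xi_j'=\xi_j1_{|\xi_j|\le N}-\E[\xi_j1_{|\xi_j|\le N}],\qquad\xi_j''=\xi_j-\xi_j'.$$
The von Bahr--Esseen and Rosenthal inequalities give, respectively,
\begin{align*}
\E\Big|\frac1N\sum_{j\ge2}\xi_j''\Big|^p&\le CN^{1-p}\,\E[|\xi_1|^p1_{|\xi_1|>N}]\le CN^{-p}\,\E|\xi_1|^{p+1},\\
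\E\Big|\frac1N\sum_{j\ge2}\xi_j'\Big|^{2p}&\le CN^{-p}(\E\xi_1^2)^p+CN^{1-2p}N^{p-1}\E|\xi_1|^{p+1}\le KN^{-p}.
\end{align*}
Put $\zeta=\frac1N\sum_{j\ge2}(\xi_j'+W_j)$ and $S=\cK\zeta$. By \eqref{eq:dec} and the first estimate,
$$\big\|(\hat X^{(N)}_1-\bar x_0-Y_1-\tilde W-S)^*_T\big\|_p\le K/N.$$
The path $S$ is centered, starts at $0$, and satisfies $|S'|=c_N|\zeta-S|\le2\kappa\zeta^*_T$. The second estimate and Doob's inequality give $\|\zeta^*_T\|_{2p}^2\le K/N$. Lemma \ref{l:shift} in the Appendix then yields
$$\W_p\big(\cL(\tilde W+S),\cL(\tilde W)\big)\le K/N.$$
Adding the independent path $\bar x_0+Y_1$ does not increase this distance. Since $\bar x_0+Y_1+\tilde W$ has the law of $\hat X$, the upper bound follows.

\medskip\noindent\emph{Part 1, lower bound.} Define $r_N,v_N$ like $r,v$ with $c_N$ in place of $c$, and evaluate all four at $t$. Then $r_N\ge r$ and $v_N\ge v$. Solving \eqref{eq:N} gives
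\begin{equation}\label{eq:one}
\hat X^{(N)}_{1t}-\bar x_0=\theta_N\xi_1+\frac{1-r_N}{N}\sum_{j\ge2}\xi_j+G_N,\qquad\theta_N=r_N+\frac{1-r_N}N\in[r,1].
\end{equation}
Here $G_N=\tilde W_t+\bar W_t+\int_0^te^{-\int_s^tc_N}d(W_1-\bar W)_s$ is a centered Gaussian variable independent of the $\xi_j$. Its three terms are independent, so
$$\Var G_N=t+\frac tN+\Big(1-\frac1N\Big)v_N\ge t+v+\frac{t-v}N.$$
On the other hand, $\hat X_t-\bar x_0$ has law $\cL(r\xi_1)*\gamma_{t+v}$.

Let $\chi$ be the characteristic function of $\xi_1$. The even $C^2$ function $|\chi|^2$ is either constant or has a negative second derivative at $0$. So $|\chi|$ is positive and nonincreasing on some interval $[0,z]$ with $z>0$. Testing against the $z$-Lipschitz function $x\mapsto e^{izx}$ and comparing moduli, we obtain
$$\W_1\big(\cL(\hat X^{(N)}_{1t}),\cL(\hat X_t)\big)\ge z^{-1}|\chi(rz)|\,e^{-(t+v)z^2/2}\Big(1-e^{-(t-v)z^2/(2N)}\Big)\ge\frac\delta N,$$
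because $v<t$. Since $\W_p\ge\W_1$, the proof is complete.\qed

\section{Proposition \ref{p:max}: The maximal inequality}\label{s:max}

Let $f_s$ be the density of $\xi+\sqrt sG$, where $G$ is standard Gaussian and independent of $\xi$. Differentiation under the integral gives the standard identities
\begin{equation}\label{eq:hess}
\nabla\ln f_s(y)=-\frac{\E[G\mid\xi+\sqrt sG=y]}{\sqrt s},\qquad\nabla^2\ln f_s(y)=-\frac Is+\frac{\Cov(\xi\mid\xi+\sqrt sG=y)}{s^2}.
\end{equation}

Put $\Psi(t,x)=\W_p(\rho(x),\lambda_t)$, so that $H_t=\Psi(t,Y_t)$. Because $p\le2$,
\begin{equation}\label{eq:lip}
|\Psi(t,x)-\Psi(t,x')|\le\Big(\frac1N\sum_i|x_i-x_i'|^p\Big)^{1/p}\le N^{-1/2}|x-x'|.
\end{equation}
The coupling $r(t)\xi_1+\sqrt{v(t)}G$ of the laws $\lambda_t$ shows that $\Psi$ is continuous, and that it is jointly Lipschitz on $[\varepsilon,T]\times\R^{Nd}$ for each $\varepsilon>0$.

\subsection{Transport along the marginal flow}

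For $t>0$, let $q_t$ be the density of $\lambda_t$, and define
$$b_t(y)=-c(t)y-\tfrac12\nabla\ln q_t(y),\qquad\mathcal A=\partial_t+\sum_ib_t(x_i)\cdot\nabla_{x_i}.$$

\begin{lemma}\label{l:flow}
We have $\mathcal A\Psi\le\dfrac{v'}{2v}\Psi$ almost everywhere on $(0,T)\times\R^{Nd}$.
\end{lemma}

\begin{proof}
The field $b$ is smooth. By \eqref{eq:hess}, its symmetric Jacobian satisfies
$$\nabla b_t\le\Big(-c+\frac1{2v}\Big)I=\frac{v'}{2v}I.$$
Hence its flow $\Theta_{s,t}$ exists on all of $\R^d$ for $0<s\le t\le T$, and is $\sqrt{v(t)/v(s)}$-Lipschitz.

The Fokker--Planck equation reads $\partial_tq+\operatorname{div}(bq)=0$, so $q_t(\Theta_{s,t})\det\nabla\Theta_{s,t}=q_s$. As $\Theta_{s,t}$ is injective and both densities have mass one, it pushes $\lambda_s$ forward to $\lambda_t$. Applying $\Theta_{s,t}$ to both components of an optimal coupling gives
$$\Psi(t,\Theta_{s,t}x_1,\dots,\Theta_{s,t}x_N)\le\sqrt{v(t)/v(s)}\;\Psi(s,x).$$
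Equality holds at $t=s$. Take the right derivative there, at any point $(s,x)$ where $\Psi$ is differentiable.
\end{proof}

\subsection{Forward and backward martingales}

\begin{lemma}\label{l:LZ}
For each $\varepsilon\in(0,T)$ there is a random variable $R\ge0$ with $\|R\|_2\le4\sqrt{T/N}$ such that, almost surely,
$$H_t\le\sqrt{v(t)/v(s)}\,(H_s+R)\qquad\text{for all }\varepsilon\le s\le t\le T.$$
\end{lemma}

\begin{proof}
The process $Y$ has a linear drift and a smooth positive density on $[\varepsilon,T]$. By \eqref{eq:hess}, $\E|\nabla\ln q_t(Y_{it})|^2\le d/v(t)$. The time-reversal theorem \cite{HP86} therefore applies. It states that $\check Y_u=Y_{T-u}$, for $0\le u\le T-\varepsilon$, solves
$$d\check Y_{iu}=\big(c(T-u)\check Y_{iu}+\nabla\ln q_{T-u}(\check Y_{iu})\big)du+d\check W_{iu},$$
where $(\check W_i)_{i\le N}$ is a standard Brownian motion in the filtration of $\check Y$. Define the martingales
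$$M_t=\sum_i\int_\varepsilon^t\nabla_{x_i}\Psi(u,Y_u)\cdot dW_{iu},\qquad\check M_t=\sum_i\int_0^t\nabla_{x_i}\Psi(T-u,\check Y_u)\cdot d\check W_{iu}.$$
We claim that
\begin{equation}\label{eq:LZ}
H_t-H_s=\int_s^t\mathcal A\Psi(u,Y_u)\,du+\tfrac12(M_t-M_s)-\tfrac12(\check M_{T-s}-\check M_{T-t}).
\end{equation}

For a smooth function with bounded derivatives in place of $\Psi$, write It\^o's formula for $Y$ on $[s,t]$ and for $\check Y$ on $[T-t,T-s]$, and take half the difference. The Laplacians cancel, and \eqref{eq:LZ} results.

For $\Psi$ itself, extend it constantly in time outside $[\varepsilon,T]$ and mollify. The mollifications converge uniformly, and their first derivatives converge boundedly and almost everywhere. The law of $Y_u$ has a density, and $b_u(Y_{iu})$ is bounded in $L^2$ on $[\varepsilon,T]$. Dominated convergence and Doob's inequality show that every term converges in $L^2$, uniformly in $s$ and $t$. This proves \eqref{eq:LZ}.

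By \eqref{eq:lip}, both martingales have quadratic variation at most $T/N$. So $R=\sup|M|+\sup|\check M|$ satisfies $\|R\|_2\le4\sqrt{T/N}$. Lemma \ref{l:flow} and \eqref{eq:LZ} give
$$H_t\le H_s+R+\int_s^t\frac{v'(u)}{2v(u)}H_u\,du.$$
Since $v'>0$, Gronwall's lemma finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:max}}

Let $\xi=(\xi_1,\dots,\xi_N)$. Then $\E[H_t\mid\xi]=\psi_t(\xi)$, where
$$\psi_t(x)=\E\,\Psi\big(t,r(t)x+\sqrt{v(t)}\,G\big)$$
and $G$ is standard Gaussian in $\R^{Nd}$. The function $\psi_t$ is symmetric in $x_1,\dots,x_N$ and satisfies the first inequality of \eqref{eq:lip}. Minimizing over permutations of $x'$ gives
$$\psi_t(x)-\psi_t(x')\le\W_p(\rho(x),\rho(x'))\le\Psi(0,x)+\Psi(0,x').$$
Take $x=\xi$ and integrate $x'$ against the law of $\xi$. This yields
\begin{equation}\label{eq:cond}
\psi_t(\xi)\le\E H_t+H_0+\E H_0\qquad\text{for all }t.
\end{equation}

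Choose $T=t_0>t_1>\cdots$ with $v(t_j)=\Lambda^{-2j}v(T)$. By \eqref{eq:lip} and the Gaussian Poincar\'e inequality, $\E(H_t-\psi_t(\xi))^2\le v(t)/N$. Hence $R'=\sup_{j\ge1}|H_{t_j}-\psi_{t_j}(\xi)|$ satisfies
$$\|R'\|_2^2\le\sum_{j\ge1}\frac{v(t_j)}N\le\frac{T}{(\Lambda^2-1)N}.$$
Apply Lemma \ref{l:LZ} with $\varepsilon=t_J$ on each interval $[t_j,t_{j-1}]$, $1\le j\le J$. Together with \eqref{eq:cond}, it gives
$$\sup_{t_J\le t\le T}H_t\le\Lambda\Big(\sup_t\E H_t+H_0+\E H_0+R'+R\Big).$$
Take $L^p$ norms and let $J\to\infty$, using the continuity of $H$ at $0$.\qed

\section{Proposition \ref{p:heat}: The sampling error along the heat flow}\label{s:heat}

\subsection{Reformulation by quantiles}

Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of independent uniform variables $U_1,\dots,U_N$ on $(0,1)$. For a nondecreasing $Q\in L^2(0,1)$, write $D_N[Q]$ for the sampling error of the law of $Q(U_1)$. The monotone coupling is optimal on the line, so
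$$D_N[Q]^p=\E\int_0^1|Q(U_{(\lceil Nu\rceil)})-Q(u)|^pdu.$$
If $P$ is also nondecreasing, the increments of $P$ and $Q$ have the same sign. Therefore
\begin{equation}\label{eq:mono}
D_N[Q]\le D_N[Q+P]\le D_N[Q]+D_N[P].
\end{equation}

Let $Q_0$ be the quantile function of $\mu$. Let $f_s,F_s,Q_s$ be the density, distribution function and quantile function of $\mu*\gamma_s$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The next lemma is known; its second assertion is the one-dimensional case of \cite[Theorem 2]{MS}. We include the short proof.

\begin{lemma}\label{l:Q}
The function $P_s=Q_s-\sqrt s\,\Phi^{-1}$ is nondecreasing. If $\mu$ is supported in an interval of length $\ell$, then $Q_s'\le e^{\ell^2/(8s)}\sqrt s\,(\Phi^{-1})'$.
\end{lemma}

\begin{proof}
Differentiating $F_s(Q_s(u))=u$ gives $\partial_sQ_s=-\frac12(\ln f_s)'(Q_s)$. For $u<u'$, put $\Gamma_s=(Q_s(u')-Q_s(u))/\sqrt s$. By \eqref{eq:hess}, $\partial_s\ln\Gamma_s\le0$. In the compact case the conditional variance is at most $\ell^2/4$, so $\partial_s\ln\Gamma_s\ge-\ell^2/(8s^2)$. As $s\to\infty$, weak convergence gives $\Gamma_s\to\Phi^{-1}(u')-\Phi^{-1}(u)$. Integrate over $[s,\infty)$.
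\end{proof}

By \eqref{eq:mono} and Lemma \ref{l:Q},
\begin{equation}\label{eq:P}
0\le D_N(\mu*\gamma_s)-\sqrt s\,g_N\le D_N[P_s].
\end{equation}
This proves the lower bound of Proposition \ref{p:heat}.

Next, define $h(u)=\varphi(\Phi^{-1}(u))/(u(1-u))$. It satisfies
\begin{equation}\label{eq:h}
C^{-1}\le h(u)^2\le2\ln\frac1{u(1-u)}+C.
\end{equation}
Indeed, by symmetry and continuity it suffices to consider $u=\Phi(-x)$ with $x\ge1$. There we have $x\le\varphi(x)/u\le x+1/x$, $x^2\le2\ln(1/u)$ and $(1-u)^{-2}\le1+6u$.

Suppose that $\mu$ is supported in a compact interval. By stochastic ordering, $P_s$ takes its values in that interval, so $\int_0^1P_s'<\infty$. Lemma \ref{l:Q} and \eqref{eq:h} show that $u(1-u)P_s'(u)$ is bounded. Hence $\int_0^1u(1-u)P_s'(u)^2du<\infty$, and \eqref{eq:BL} gives $D_N[P_s]=O(N^{-1/2})$ for $p\le2$. This proves the last assertion of Proposition \ref{p:heat}. It remains to prove the general upper bound.

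\subsection{The case $p=2$: order statistics and entropy}

Put $V[Q]=\sum_{j=1}^N\Var Q(U_{(j)})$. Then
\begin{equation}\label{eq:V}
V[Q]\le ND_N[Q]^2\le2V[Q],\qquad\Var Q(U_1)\le V[Q].
\end{equation}
The first inequality follows from the formula for $D_N[Q]$. For the second, as in \cite[Section 4]{BL19}, convexity of $\W_2^2$ bounds $D_N[Q]^2$ by the mean squared distance between two independent empirical measures, which is $2V[Q]/N$. The third follows from $N\Var Q(U_1)=\Var\sum_jQ(U_{(j)})\le NV[Q]$.

Let
$$\beta_{j,n}(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}$$
be the density of the $j$th smallest of $n$ uniform variables. We have $\sum_{j=1}^n\beta_{j,n}=n$ and $\int\beta_{j,n}\ln(1/u)\,du=\sum_{i=j}^n1/i\le1+\ln(n/j)$. By \eqref{eq:h} and symmetry, there is an absolute $C_0\ge1$ such that
\begin{equation}\label{eq:h2}
\int_0^1h^2\beta_{j,n}\le2\big(\ln(n/j)+C_0\big)\qquad(1\le j\le n/2).
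\end{equation}
Write $L=\ln\ln(N+16)$. The next two lemmas have the same leading term $L$, which will cancel.

\begin{lemma}\label{l:low}
$V[\Phi^{-1}]\ge L-C$.
\end{lemma}

\begin{proof}
Let $U=U_{(j)}$. Since $(u(1-u)\beta_{j,N})'=(j-(N+1)u)\beta_{j,N}$, integration by parts gives
$$\Cov\big(\Phi^{-1}(U),(N+1)U\big)=\E[1/h(U)]\ge(\E h(U)^2)^{-1/2}.$$
Also $\Var((N+1)U)=j(N+1-j)/(N+2)\le j$. By Cauchy--Schwarz, $\Var\Phi^{-1}(U)\ge1/(j\,\E h(U)^2)$. Symmetry and \eqref{eq:h2} now give
$$V[\Phi^{-1}]\ge\sum_{j\le N/2}\frac1{j(\ln(N/j)+C_0)}\ge\int_1^{N/2}\frac{dx}{x(\ln(N/x)+C_0)}=\ln\frac{\ln N+C_0}{\ln2+C_0}.$$
The last expression is at least $L-C$.
\end{proof}

\begin{lemma}\label{l:up}
$V[Q_s]\le2V[Q_0]+s(L+C)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative.} Let $a_j(s)=\E Q_s(U_{(j)})$, so that
$$V[Q_s]=N\Big(\int x^2d\mu+s\Big)-\sum_ja_j(s)^2.$$
This is continuous on $[0,\infty)$, because sorting is a Lipschitz map. The distribution function of $Q_s(U_{(j)})$ is $\int_0^{F_s}\beta_{j,N}$. We have $\partial_sF_s=\frac12f_s'$ and $\int|f_s'|\le s^{-1/2}$. So $a_j$ is locally absolutely continuous on $(0,\infty)$, with
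$$a_j'=-\frac12\int\beta_{j,N}(F_s)f_s'\,dx=\frac12\int_0^1\beta_{j,N}'(u)f_s(Q_s(u))\,du.$$
Now $\beta_{j,N}'=N(\beta_{j-1,N-1}-\beta_{j,N-1})$, with $\beta_{0,N-1}=\beta_{N,N-1}=0$. Summation by parts gives
\begin{equation}\label{eq:dV}
\frac d{ds}V[Q_s]=N-\sum_{j=1}^{N-1}B_j(a_{j+1}-a_j),\qquad B_j=N\int_0^1\beta_{j,N-1}\,f_s(Q_s)\,du.
\end{equation}

\emph{Step 2: an entropy bound.} Put
$$h_s(u)=\frac{\sqrt s\,f_s(Q_s(u))}{u(1-u)}.$$
Since $Q_s'=1/f_s(Q_s)$, Lemma \ref{l:Q} says that $h_s\le h$. Let $\sigma^2$ be the variance of $\mu$. The Gaussian law maximizes entropy for a given variance, so $\int f_s\ln f_s\ge-\frac12\ln(2\pi e(\sigma^2+s))$. Using $\frac12\ln(2\pi e)<2$ and $\ln(1+x)\le\sqrt x$, we obtain
\begin{equation}\label{eq:ent}
\int_0^1\ln h_s=\frac12\ln s+\int f_s\ln f_s+2\ge-\frac12\ln\Big(1+\frac{\sigma^2}s\Big)\ge-\frac{\sigma}{2\sqrt s}.
\end{equation}
In particular, $\ln h_s$ is integrable.

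\emph{Step 3: telescoping.} The probability that exactly $j$ samples lie below $x$ is $\binom NjF_s(x)^j(1-F_s(x))^{N-j}$. Its integral in $x$ is $a_{j+1}-a_j$. Substituting $u=F_s(x)$, and rewriting $B_j$ in terms of $h_s$, we find
$$a_{j+1}-a_j=\frac{N\sqrt s}{j(N-j)}\int_0^1\frac{\beta_{j,N-1}}{h_s},\qquad B_j=\frac{j(N-j)}{(N+1)\sqrt s}\int_0^1\beta_{j+1,N+1}\,h_s.$$
Jensen's inequality for both integrals, followed by $e^x\ge1+x$, gives
$$B_j(a_{j+1}-a_j)\ge\frac N{N+1}\Big(1+\int_0^1(\beta_{j+1,N+1}-\beta_{j,N-1})\ln h_s\Big).$$
Moreover,
$$\sum_{j=1}^{N-1}(\beta_{j+1,N+1}-\beta_{j,N-1})=2-\beta_{1,N+1}-\beta_{N+1,N+1}.$$
Inserting these in \eqref{eq:dV} yields
$$\frac d{ds}V[Q_s]\le\frac N{N+1}\Big(2-2\int_0^1\ln h_s+\int_0^1(\beta_{1,N+1}+\beta_{N+1,N+1})\ln h_s\Big).$$
By $h_s\le h$, symmetry and Jensen's inequality, the last integral is at most $\ln\int h^2\beta_{1,N+1}$. By \eqref{eq:h2}, this is at most $L+C$. With \eqref{eq:ent}, we get
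$$\frac d{ds}V[Q_s]\le L+C+\frac{\sigma}{\sqrt s}.$$
Integrate, and use $2\sigma\sqrt s\le\sigma^2+s\le V[Q_0]+s$, which follows from \eqref{eq:V}.
\end{proof}

Two nondecreasing functions of one random variable have nonnegative covariance. Hence $V[Q_s]\ge sV[\Phi^{-1}]+V[P_s]$. Lemmas \ref{l:low} and \ref{l:up} give $V[P_s]\le2V[Q_0]+Cs$. By \eqref{eq:V},
$$D_N[P_s]^2\le4D_N(\mu)^2+Cs/N.$$
In view of \eqref{eq:P}, this proves Proposition \ref{p:heat} for $p=2$.

\subsection{The case $p<2$: decomposition into unit cells}

By scaling we may take $s=1$. Write $A=\sqrt N\,D_N(\mu)$. For $n\ge1$, set $x_n=Q_0(1-2^{-n})$ and $\ell_n=x_{n+1}-x_n$.

\begin{lemma}\label{l:gap}
If $2^n\le N$, then $\ell_n\le CA\,2^{n(1/p-1/2)}$. The same bound holds for $Q_0(2^{-n})-Q_0(2^{-n-1})$.
\end{lemma}

\begin{proof}
The two claims have symmetric proofs, so we treat the first and assume $\ell_n>0$. Let $\phi(x)=\min\{(x-x_n)_+,\ell_n\}$, and let $w$ be its variance under $\mu$. We have $\mu(\phi=0)\ge\frac12$ and $\mu(\phi=\ell_n)\ge2^{-n-1}$. So $w\ge2^{-n-2}\ell_n^2$, and in particular $\ell_n^2\le4Nw$.

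The sum $S=N\int\phi\,d(\mu^N-\mu)$ satisfies $\E S^2=Nw$ and $\E S^4\le3(Nw)^2+Nw\ell_n^2\le7(Nw)^2$. H\"older's inequality gives
$$\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\ell_n\sqrt{N2^{-n}/28}.$$
On the other hand, $|\phi(x)-\phi(y)|\le|x-y|1_{\max(x,y)>x_n}$ and $\mu((x_n,\infty))\le2^{-n}$. Integrate against an optimal coupling of $\mu^N$ and $\mu$, take expectations, and apply H\"older's inequality. This gives
$$\E|S|\le N\,D_N(\mu)\,(2^{1-n})^{1-1/p}.$$
Comparing the two bounds proves the lemma.
\end{proof}

Partition $(0,1)$ into the intervals $I_n=(1-2^{-n},1-2^{-n-1}]$ with $2\le2^n\le N$, their reflections about $\frac12$, and a remainder of measure at most $2/N$. Subdivide each piece according to the integer part of $Q_0$. Index the resulting cells of positive measure by $l$, and let $\pi_l$ be their measures. Let $\mu_l$ be the law of $Q_0(U_1)$ given that $U_1$ lies in cell $l$. It is supported in an interval of length one. By Lemma \ref{l:Q}, \eqref{eq:mono} and \eqref{eq:g},
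$$D_m(\mu_l*\gamma_1)\le e^{1/8}g_m\le C_pm^{-1/2}\qquad\text{for every }m\ge1.$$

Realize a sample from $\mu*\gamma_1$ as $Q_0(U_i)+G_i$, with independent standard Gaussian $G_i$, and call its empirical measure $\varrho$. Let $\mathcal G$ be the $\sigma$-field recording the cell of each $U_i$. Let $N_l$ be the number of the $U_i$ in cell $l$, and put
$$\nu=\sum_l\frac{N_l}N\mu_l=\E[\mu^N\mid\mathcal G].$$
Convolution contracts $\W_p$, and $\W_p^p$ is jointly convex. Therefore
\begin{equation}\label{eq:nu}
\|\W_p(\nu*\gamma_1,\mu*\gamma_1)\|_p\le\|\W_p(\nu,\mu)\|_p\le D_N(\mu).
\end{equation}

Given $\mathcal G$, the samples attached to cell $l$ are i.i.d.\ with law $\mu_l*\gamma_1$. Convexity again gives
$$\E\,\W_p^p(\varrho,\nu*\gamma_1)\le\frac{C_p}N\sum_l\E N_l^{1-p/2}\le C_p\sum_l\min\{\pi_l,\ N^{-p/2}\pi_l^{1-p/2}\}.$$
The cells of the remainder contribute at most $2/N$ to the last sum. The interval $I_n$ contains at most $\ell_n+2$ cells. By concavity and Lemma \ref{l:gap},
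$$\sum_{l\text{ in }I_n}\pi_l^{1-p/2}\le(\ell_n+2)^{p/2}\,2^{-n(1-p/2)}\le C(1+A)^{p/2}\,2^{-n(1-p/2)/2}.$$
The reflected intervals obey the same bound, and it is summable in $n$ because $p<2$. Thus
$$\|\W_p(\varrho,\nu*\gamma_1)\|_p\le C_p\sqrt{\frac{1+A}N}\le\frac{1+A+C_p^2/4}{\sqrt N}=D_N(\mu)+\frac{1+C_p^2/4}{\sqrt N}.$$
Adding \eqref{eq:nu} and enlarging $C_p$ gives $D_N(\mu*\gamma_1)\le2D_N(\mu)+C_pN^{-1/2}$. This completes the proof of Proposition \ref{p:heat}.\qed

\section{Further remarks}\label{s:further}

The restriction $p\le2$ in Theorem \ref{t:d} and the moment exponent $p+1$ in Theorem \ref{t:main} are both needed. In the two examples, $d=1$.

\begin{example}[For $p>2$ the supremum changes the order]
Let $p>2$ and $m_0=\delta_0$. By \cite[Corollary 6.14]{BL19}, $g_N\asymp_pN^{-1/p}(\ln N)^{-1/2}$. Hence $\eta_T=o(g_N)$, and Lemma \ref{l:dec} gives $\sup_t\|\cW_t\|_p=O(g_N)$.

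In the clock $\ln(v/r^2)$, the process $Y_{it}/\sqrt{v(t)}$ is a stationary Ornstein--Uhlenbeck process. By Pickands' theorem \cite{Pic69}, its maximum over $t\in[T/2,T]$ exceeds $x$ with probability asymptotic to $Kx\varphi(x)$ as $x\to\infty$, for some $K>0$.

Take $y=\Phi^{-1}(1-\frac1{2N})$ and $x=y+(\ln y)/y$. Then $\varphi(x)\sim\varphi(y)/y\sim1/(2N)$, so $Nx\varphi(x)\to\infty$. With probability tending to one, some $Y_{it}$ therefore exceeds $x\sqrt{v(t)}$ at some $t\ge T/2$. At that time, the quantile levels in $(1-\frac1N,1-\frac1{2N})$ alone give
$$H_t\ge(2N)^{-1/p}\sqrt{v(T/2)}\;\frac{\ln y}y.$$
Since $y\sim\sqrt{2\ln N}$, Lemma \ref{l:dec} shows that for large $N$,
$$\Big\|\sup_t\cW_t\Big\|_p\ge\delta\,\ln\ln N\;\sup_t\|\cW_t\|_p.$$
\end{example}

\begin{example}[Moments of order below $p+1$ do not give the rate $1/N$]
Let $1<p\le2$, $2\le q<q'<p+1$ and $0<\alpha<p+1-q'$. Put $L_n=2^{n!}$ and $\epsilon_n=L_n^{-q'}$ for $n\ge1$. Let $X_0$ be symmetric with $\PP(|X_0|=L_n)=\epsilon_n$ and the remaining mass at $0$. Then $\E|X_0|^q<\infty$.

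Fix $t>0$. Take $N=\lceil L_n^{1-\alpha}\rceil$ and $y=(1-r_N(t))L_n/N$, which is of order $L_n^\alpha$. L\'evy's inequality for the independent symmetric terms in \eqref{eq:one} gives, for large $n$,
$$\PP(|\hat X^{(N)}_{1t}|\ge y)\ge\tfrac12\PP\Big(\max_{j\ge2}|\xi_j|\ge L_n\Big)\ge N\epsilon_n/4.$$
Since $L_{n-1}=o(y)$, the Gaussian tail bound gives $\PP(|\hat X_t|\ge y/2)\le3\epsilon_n$ for large $n$. Consequently
$$N^p\,\W_p^p\big(\cL(\hat X^{(N)}_{1t}),\cL(\hat X_t)\big)\ge(Ny/2)^p(N/4-3)\epsilon_n\ge\delta L_n^{p+1-\alpha-q'}\longrightarrow\infty.$$
\end{example}

\section{Appendix}

A centered random shift changes a Gaussian law only at second order. This phenomenon is known; see \cite{CN22} for finite-dimensional asymptotics. We need a dimension-free version. Let $\mathcal H$ be the Cameron--Martin space of absolutely continuous paths $z$ with $z_0=0$ and $|z|_{\mathcal H}^2=\int_0^T|z'|^2<\infty$.

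\begin{lemma}\label{l:shift}
Let $p\in[1,2]$, and let $S$ be a centered random element of $\mathcal H$ independent of $\tilde W$. Then, for the supremum norm,
$$\W_p\big(\cL(\tilde W+S),\cL(\tilde W)\big)\le2\sqrt T\,\big\||S|_{\mathcal H}\big\|_{2p}^2.$$
\end{lemma}

\begin{proof}
First let $S\in L^{2p}$ be a centered vector in $\R^n$. Let $\tilde S$ be a copy of $S$ and $G$ a standard Gaussian vector with density $\varphi$, all three independent. For $\theta\in[0,1]$, the law of $X_\theta=G+\theta S$ solves the continuity equation with velocity $w_\theta(x)=\E[S\mid X_\theta=x]$. Hence
$$\W_p(\cL(X_0),\cL(X_1))\le\int_0^1\|w_\theta(X_\theta)\|_p\,d\theta.$$
This is \cite[Theorem 8.3.1]{AGS} for $p>1$, and follows from Kantorovich duality for $p=1$.

Write $a=\varphi(x-\theta S)$ and $\tilde a=\varphi(x-\theta\tilde S)$. Centering, exchangeability and the identity $a-\tilde a=(a+\tilde a)\tanh(\frac12\ln(a/\tilde a))$ give
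$$\E[Sa]=\tfrac12\E[(S-\tilde S)(a-\tilde a)]=\E\big[(S-\tilde S)\tanh\big(\tfrac12\ln(a/\tilde a)\big)\,a\big].$$
With $\zeta=\theta(S-\tilde S)$, this says that
$$w_\theta(X_\theta)=\E\big[(S-\tilde S)\tanh\big(\tfrac12\zeta\cdot G+\tfrac14|\zeta|^2\big)\,\big|\,X_\theta\big].$$
Now $|\tanh(x+y)|\le|x|+\sqrt{|y|}$, and $\zeta\cdot G$ has law $\mathcal N(0,|\zeta|^2)$ given $(S,\tilde S)$. Therefore
$$\|w_\theta(X_\theta)\|_p\le\theta\|S-\tilde S\|_{2p}^2\le4\theta\|S\|_{2p}^2,$$
and $\W_p(\cL(G+S),\cL(G))\le2\|S\|_{2p}^2$.

For $S$ in $\mathcal H$, let $S_n$ be its projection on the first $n$ vectors $e_1,\dots,e_n$ of an orthonormal basis. The path $\tilde W$ is the sum of $\sum_{l\le n}G_le_l$, with independent standard Gaussian $G_l$, and an independent remainder. Since $z^*_T\le\sqrt T|z|_{\mathcal H}$, the finite-dimensional bound proves the lemma for $S_n$. Let $n\to\infty$, using $\||S-S_n|_{\mathcal H}\|_p\to0$.
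\end{proof}

\end{document}
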